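# Closed World Reasoning under Updates of Universal Ontologies: Fixed Points, Regression and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slota and Leite gave a semantics to a finite ground logic program that is updated by a sequence of ABoxes under a static TBox. They related it to hybrid MKNF knowledge bases under a side condition, and left decidability and complexity open.

We strengthen their results for *universal* ontologies. These admit recursive axioms, disjunction, inverse roles and regular role inclusions, but no equality and no positive existential restrictions. For such ontologies, the update operator of any definite ground program, finite or infinite, reaches its least fixed point within $\omega+1$ steps. This bound is optimal, and one existential axiom rules out every countable bound. If each update is consistent with the TBox, the update semantics translates into the static MKNF semantics with no condition on the ground program. For finite ground programs, with role inclusions accompanied by automata, entailment of ground literals is $\mathrm P^{\mathrm{NExpTime}}$-complete. It is NExpTime-complete for definite programs and ExpTime-complete for universal Horn ontologies.

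## 1 Introduction

This paper studies how to reason with nonmonotonic rules and a Description Logic (DL) ontology after a sequence of changes in the world. We identify a class of ontologies for which the changes can be compiled into static knowledge, and determine what reasoning then costs.

Slota and Leite (2010) introduced an update operator for such hybrid knowledge bases. It collects the heads of the applicable rules and updates them by the minimal change semantics of Winslett (1990). Their Proposition 3.2 states that the operator is continuous for finite ground definite programs, so that iteration yields its least fixed point. Their Proposition 4.3 shows agreement with the MKNF semantics of Motik and Rosati (2007), provided that updating the derived facts amounts to adding the ABox to them.

The first statement needs a correction before it can be extended.

**Example 1.1 (Failure of continuity).** Take the program $\{q\leftarrow p\}$ with an empty TBox and an empty update. Let $J_0,J_1,\dots$ be distinct interpretations that falsify $p$, and put $N_k=\mathsf{mod}(p)\cup\{J_j\mid j\ge k\}$. The operator sends every $N_k$ to the set of all interpretations. It sends $\bigcap_kN_k=\mathsf{mod}(p)$ to $\mathsf{mod}(q)$, so it is not continuous.

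The faulty step is Lemma C.5 of their extended version, which commutes restriction with directed intersection. For finite programs no harm results, since the iteration stops after finitely many steps. For infinite programs, such as groundings over infinitely many constants, monotonicity still provides a least fixed point, but it does not say how soon the iteration gets there.

Later work on hybrid updates concentrated on semantics, notably on letting the rules change (Slota et al. 2011; 2015). On the ontology side, Liu et al. (2011) compute ABox updates in the absence of general TBoxes. The closest positive results are those of Kharlamov et al. (2013), who capture model-based updates in DL-Lite; see also Zheleznyakov et al. (2020). DL-Lite has existential axioms, but lacks disjunction, qualified restrictions on the left and transitivity. In the negative direction, minimal change with complex postconditions is undecidable in a DL with inverse roles and counting (Baader et al. 2005). Reasoning with minimal models is undecidable already in $\mathcal{EL}$ (Di Stefano et al. 2025).

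We work with *universal* ontologies (Definition 2.1). For these we prove that:

- the truth of a ground literal after any number of updates, each consistent with the TBox, reduces to a first-order entailment before them;
- the operator of every definite ground program closes within $\omega+1$ steps, and this is optimal;
- for such consistent updates, the models of every updated ground program correspond bijectively to the MKNF models of a static knowledge base;
- entailment of ground literals from finite ground programs is decidable, with matching upper and lower complexity bounds.

To our knowledge, this is the first decidability result for iterated Winslett updates under recursive DL TBoxes with disjunction.

Section 2 fixes the notation. Section 3 treats the operator and its fixed point, and Sect. 4 the relation to MKNF and complexity. Section 5 lists open problems. The proofs are in the appendices.

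## 2 Preliminaries

We use the framework of Slota and Leite (2010) in a lighter notation.

### 2.1 Interpretations

The language is countable and has neither function symbols nor equality. Its Herbrand universe $\Delta$ contains the *named* constants, which may occur in ontologies, programs and queries, and infinitely many *unnamed* ones. We allow infinitely many named constants.

An interpretation is a set of ground atoms over $\Delta$. Consistency, entailment and $\mathsf{mod}(\cdot)$ refer to the set $\mathcal I$ of all interpretations. We write $\mathsf{Lit}(I)$ for the set of ground literals true in $I$, and $\bar\ell$ for the complement of a literal $\ell$. For $M\subseteq\mathcal I$, $M\models\phi$ means that every member of $M$ satisfies $\phi$. A *fact set* is any set of ground atoms over named constants.

### 2.2 Description Logics

TBoxes and ABoxes are finite and are identified with their first-order translations. A *role* is a role name or its inverse.

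A *role inclusion* has the form $R_1\circ\dots\circ R_k\sqsubseteq R$ with $k\ge1$. We assume that it is accompanied by its equivalent $R_k^-\circ\dots\circ R_1^-\sqsubseteq R^-$. Let $\mathsf{Path}(R)$ be the least sets of words such that $R\in\mathsf{Path}(R)$ and $\mathsf{Path}(R_1)\cdots\mathsf{Path}(R_k)\subseteq\mathsf{Path}(R)$ for each inclusion.

**Definition 2.1 (Universal ontology).** *Universal concepts* are built from concept names $B$ and roles $R$ by
$$C::=\top\mid\bot\mid B\mid\neg B\mid C\sqcap C\mid C\sqcup C\mid\forall R.C .$$
A *universal TBox* consists of axioms $\top\sqsubseteq C$ with $C$ universal, and of role inclusions for which every $\mathsf{Path}(R)$ is regular. Nondeterministic finite automata for these languages are given with the TBox. A *universal ABox* consists of assertions $C(a)$ with $C$ universal, $R(a,b)$ and $\neg R(a,b)$.

A universal TBox or ABox is *Horn* if, in each of its disjunctions, one of the two disjuncts contains no unnegated concept name.

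We freely write axioms such as $B\sqcap\exists R.B'\sqsubseteq B''$, whose negation normal form is universal. For role hierarchies with transitivity the automata have polynomial size. For the regular role inclusions of $\mathcal{SROIQ}$ they are computable (Horrocks et al. 2006). Thus the class covers the concept and role inclusions at the core of OWL 2 RL, and adds disjunction. It omits counting, nominals and role disjointness.

### 2.3 Hybrid MKNF Knowledge Bases

A *program* $\mathcal P$ is a possibly infinite set of ground rules
$$p\leftarrow q_1,\dots,q_k,\mathit{not}\,s_1,\dots,\mathit{not}\,s_l .$$
It is *definite* if $l=0$ in every rule. The body holds in $M\subseteq\mathcal I$ if $M\models q_i$ and $M\not\models s_j$ for all $i,j$. Let $\mathsf{hd}_{\mathcal P}(M)$ be the set of heads of the rules whose bodies hold in $M$. The reduct $\mathcal P^M$ keeps the rules whose negative bodies hold in $M$ and deletes those negative bodies.

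Let $\mathcal O$ be a first-order theory. For ground rules, the MKNF definition unfolds as follows. A nonempty $M$ is an *MKNF model* of $\langle\mathcal O,\mathcal P\rangle$ if it is $\subseteq$-maximal among the sets $N$ with $N\subseteq\mathsf{mod}(\mathcal O\cup\mathsf{hd}_{\mathcal P^M}(N))$.

When speaking of fixed points, we order sets of interpretations by $\supseteq$. By the Knaster–Tarski theorem, the condition says that $M$ is the least fixed point of $N\mapsto\mathsf{mod}(\mathcal O\cup\mathsf{hd}_{\mathcal P^M}(N))$.

### 2.4 Classical Updates

An interpretation lies *between* $I$ and $J$ if it satisfies $\mathsf{Lit}(I)\cap\mathsf{Lit}(J)$. A model $J$ of a theory is *closest* to $I$ if no other model of the theory lies between $I$ and $J$. This is Winslett's minimality of the symmetric difference.

Fix a TBox $\mathcal T$ and a sequence of ABoxes $\mathcal A=(\mathcal A_1,\dots,\mathcal A_n)$ with $n\geq1$. Put $\mathcal U_i=\mathcal T\cup\mathcal A_i$.

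**Definition 2.2 (Minimal change update).** A *run* is a sequence $I_0,\dots,I_n$ in which $I_0\models\mathcal T$ and each later $I_i$ is a model of $\mathcal U_i$ closest to $I_{i-1}$. For a fact set $S$, let $\mathsf{upd}(S)$ be the set of last members of runs with $I_0\models S$.

This is the set $\mathsf{mod}(S\oplus^{\mathcal T}\mathcal A)$ of Slota and Leite. It shrinks as $S$ grows.

## 3 Hybrid Update Operator

We first recall the operator and the models that it defines.

**Definition 3.1 (Dynamic stable model; Slota and Leite 2010).** For definite $\mathcal P$, let $T_{\mathcal P}(M)=\mathsf{upd}(\mathsf{hd}_{\mathcal P}(M))$. For any $\mathcal P$, a nonempty $M$ is a (minimal change) *dynamic stable model* of $\mathcal P\oplus^{\mathcal T}\mathcal A$ if it is the least fixed point of $T_{\mathcal P^M}$. We write $\mathcal P\oplus^{\mathcal T}\mathcal A\models\ell$ if all such models satisfy $\ell$.

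Even a single fact leaves infinitely many initial worlds open, and an update may change infinitely many atoms in each. The next theorem shows that, for universal ontologies, one sentence accounts for all of this. We borrow the term *regression* from reasoning about actions (Reiter 2001).

**Theorem 3.2 (Regression).** *Let $\mathcal T$ and $\mathcal A$ be universal, with every $\mathcal U_i$ consistent. For each ground literal $\ell$ over named constants one can compute a universal first-order sentence $\psi_\ell$ such that, for every finite or infinite fact set $S$,*
$$\mathsf{upd}(S)\models\ell\iff\mathcal T\cup S\models\psi_\ell .$$
*Moreover, $\mathsf{upd}(S)$ is empty exactly when $\mathcal T\cup S$ is inconsistent. If $\mathsf{upd}(S)\models\ell$, then $\mathsf{upd}(S')\models\ell$ for some finite $S'\subseteq S$.*

*Proof.* See Appendix B. ∎

**Example 3.3.** Let $\mathcal T=\{\mathit{Safe}\sqcap\exists\mathit{meets}.\mathit{Ill}\sqsubseteq\bot\}$, and update by $\mathit{Ill}(b)$. For $\ell=\mathit{Safe}(a)$ one may take $\psi_\ell=\mathit{Safe}(a)\wedge\neg\mathit{meets}(a,b)$. So the fact $\mathit{Safe}(a)$ alone does not survive the update. It does survive if $\mathit{Ill}(b)$ was already known, since $\mathcal T$ then excludes the meeting.

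For definite $\mathcal P$, put $M_0=\mathcal I$ and $M_{\alpha+1}=T_{\mathcal P}(M_\alpha)$, and take intersections at limit ordinals. The *closure ordinal* is the least $\alpha$ with $M_\alpha=M_{\alpha+1}$. As $T_{\mathcal P}$ is monotone, this $M_\alpha$ is its least fixed point. The following theorem takes the place of the continuity statement.

**Theorem 3.4 (Convergence of the operator).** *Let $\mathcal P$ range over definite ground programs.*

1. *For arbitrary $\mathcal T$ and $\mathcal A$, the closure ordinal is countable. It is at most $k+1$ if $\mathcal P$ has $k$ rules.*
2. *For universal $\mathcal T$ and $\mathcal A$, it is at most $\omega+1$. Every ground literal over named constants that holds in the least fixed point holds in some $M_k$ with $k$ finite.*
3. *The value $\omega+1$ is attained with a universal Horn TBox and an update by one atom.*
4. *For $\mathcal T=\{B\sqsubseteq\exists R.B\}$ and the single update $\{\neg B(b)\}$, the closure ordinals have no countable upper bound.*

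*Proof.* See Appendix C. ∎

## 4 Properties and Relations

An update can override the conclusion of a rule, whereas a static ontology cannot. The two semantics therefore cannot coincide in general. They do correspond once the atoms read by rules are distinguished from the atoms written by rules.

Extend the language by a primed copy of each predicate. Let $\mathcal P'$ result from $\mathcal P$ by priming all body atoms, and define the first-order theory
$$\mathcal O^*=\mathcal T\cup\{\psi_p\supset p'\mid p\text{ a ground atom over named constants}\}.$$
This theory does not depend on the program.

**Theorem 4.1 (Relation to Hybrid MKNF).** *Let $\mathcal T$ and $\mathcal A$ be universal, with every $\mathcal U_i$ consistent, and let $\mathcal P$ be any ground program. Then*
$$M\mapsto M^*=\mathsf{mod}(\mathcal O^*\cup\mathsf{hd}_{\mathcal P}(M))$$
*is a bijection from the dynamic stable models of $\mathcal P\oplus^{\mathcal T}\mathcal A$ onto the MKNF models of $\langle\mathcal O^*,\mathcal P'\rangle$. For each ground atom $p$ over named constants, $M\models p$ if and only if $M^*\models p'$.*

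*Proof.* See Appendix C. ∎

We next answer Slota and Leite's question on decidability and complexity, for universal ontologies and literal queries. The number of updates is not fixed, and the role automata count towards the size of the input.

**Theorem 4.2 (Complexity of entailment).** *Given universal $\mathcal T$ and $\mathcal A$, a finite ground program $\mathcal P$ and a ground literal $\ell$, deciding $\mathcal P\oplus^{\mathcal T}\mathcal A\models\ell$ is*

1. *$\mathrm P^{\mathrm{NExpTime}}$-complete in general;*
2. *NExpTime-complete if $\mathcal P$ is definite;*
3. *ExpTime-complete if $\mathcal T$ and $\mathcal A$ are Horn.*

*The lower bounds hold without inverse roles or role inclusions, for a single update consisting of atoms. In cases 2 and 3 they hold for programs consisting of facts.*

*Proof.* See Appendix D. ∎

In the Horn case, the exponential cost comes only from the ontology and the updates.

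**Corollary 4.3 (Fixed Horn ontologies).** *For fixed universal Horn $\mathcal T$ and $\mathcal A$, the same problem is in coNP, and in P for definite programs.*

*Proof.* See Appendix D. ∎

## 5 Conclusion and Future Work

For universal ontologies, minimal change updates can be regressed to first-order entailments. This yields an optimal convergence bound for all definite ground programs, a translation into static MKNF, and tight complexity bounds for literal entailment from finite ground programs.

Theorem 3.4(4) shows that the convergence bound does not extend to $\mathcal{EL}$. Our methods do not cover functional roles, role disjointness, or updates containing assertions such as $(\exists R.C)(a)$. It would also be useful to know when the sentences $\psi_\ell$ can be kept small, and when they can be written in the DL of the TBox.

## Appendix A General Properties

Let $\Sigma$ be the set of predicates occurring in $\mathcal T$ or $\mathcal A$. All other predicates, and the literals built from them, are *free*.

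**Lemma A.1 (Independent signatures).** *Suppose the predicates are partitioned into blocks so that each axiom and assertion uses one block only. Then $\mathsf{upd}(S)$ is the product of the corresponding sets for the blocks. In particular, a nonempty $\mathsf{upd}(S)$ satisfies a free literal exactly when that literal belongs to $S$.*

*Proof.* The models of $\mathcal T\cup S$ and of each $\mathcal U_i$ form a product over the blocks, and betweenness is checked block by block. So a model is closest exactly when each component is. On a block without axioms, a run never changes. ∎

Let $m$ be a map from fact sets to sets of interpretations that reverses inclusion. Call $S$ *stable for* $(m,\mathcal P)$ if $m(S)\ne\emptyset$ and $S$ is the $\subseteq$-least fixed point of $Y\mapsto\mathsf{hd}_{\mathcal P^{m(S)}}(m(Y))$.

**Lemma A.2 (Stable fact sets).** *The maps $m$ and $\mathsf{hd}_{\mathcal P}$ are mutually inverse bijections between the stable sets and those nonempty $M$ that are the least fixed point of $m\circ\mathsf{hd}_{\mathcal P^M}$.*

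*Proof.* For definite $\mathcal Q$, the maps $m$ and $\mathsf{hd}_{\mathcal Q}$ are mutually inverse between the fixed points of $\mathsf{hd}_{\mathcal Q}\circ m$ and those of $m\circ\mathsf{hd}_{\mathcal Q}$. Both reverse inclusion, so they exchange the two least fixed points. Apply this to $\mathcal Q=\mathcal P^M$, using $\mathsf{hd}_{\mathcal P^M}(M)=\mathsf{hd}_{\mathcal P}(M)$. ∎

## Appendix B Properties of Universal Ontologies

Throughout this appendix, $\mathcal T$ and $\mathcal A$ are universal and every $\mathcal U_i$ is consistent. Until the final proof we disregard free predicates, as Lemma A.1 permits. The letter $\mathcal U$ stands for $\mathcal T$ or any $\mathcal U_i$.

### B.1 Finite Explanations

The theory $\mathcal U$ is equivalent to the set of its ground instances, so propositional compactness applies.

We also use structures whose domain is a subset of $\Delta$ containing the constants of $\mathcal U$. Let $K$ be such a structure, and let $f$ map another such domain into that of $K$, fixing the constants of $\mathcal U$. The *pullback* $f^{-1}K$ makes an atom $p$ true exactly when $f(p)\in K$. If $K\models\mathcal U$, then $f^{-1}K\models\mathcal U$, because $f$ sends ground instances of $\mathcal U$ to ground instances. This has two consequences.

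- **(P1)** If $f:\Delta\to\Delta$ fixes the constants of $\mathcal U$, and $\mathcal U\cup L\models k$ for a set of literals $L$ and a literal $k$, then $\mathcal U\cup f(L)\models f(k)$.
- **(P2)** If a nonempty $V\subseteq\Delta$ contains all the constants involved, consistency of $\mathcal U\cup L$ can be tested on structures with domain $V$. To see this, pull back along the inclusion of $V$ or along a retraction onto $V$.

An *explanation* is a sequence $L_0,\dots,L_n$ of finite sets of ground literals such that, for $1\le i\le n$, the theory $\mathcal U_i\cup L_{i-1}$ is consistent and entails $L_i$. The next lemma combines compactness with the familiar propositional description of closest models by maximal consistent sets of literals (cf. del Val 1992; Eiter and Gottlob 1992).

**Lemma B.1 (Runs and explanations).**

1. *If $L_0,\dots,L_n$ is an explanation and $I_0\models\mathcal T\cup L_0$, then some run from $I_0$ ends in a model of $L_n$.*
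2. *If a run from $I_0$ ends in a model of a literal $k$, then $I_0\models L_0$ for some explanation with $L_n=\{k\}$.*

*Proof.* (1) Suppose $I_{i-1}\models L_{i-1}$. By compactness and Zorn's lemma, $L_{i-1}$ extends to a maximal subset $L$ of $\mathsf{Lit}(I_{i-1})$ consistent with $\mathcal U_i$. Choose $I_i\models\mathcal U_i\cup L$. Any model of $\mathcal U_i$ between $I_{i-1}$ and $I_i$ shares with $I_{i-1}$ exactly the literals in $L$, and so equals $I_i$. Thus $I_i$ is closest, and it satisfies $L_i$.

(2) Suppose a finite $L_i\subseteq\mathsf{Lit}(I_i)$ has been chosen. The theory $\mathcal U_i\cup(\mathsf{Lit}(I_{i-1})\cap\mathsf{Lit}(I_i))$ has $I_i$ as its only model, so it entails $L_i$. By compactness, a finite set $L_{i-1}$ of the shared literals suffices. ∎

Fix a ground literal $\ell$ over $\Sigma$ and named constants. Let $D_0$ be the set of constants of $\mathcal T$, $\mathcal A$ and $\ell$. Obtain $D$ by adding $n$ unnamed constants to $D_0$.

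We will collapse explanations onto a bounded domain. Collapsing can falsify negative role literals, so we first show that few of them matter.

**Lemma B.2 (Negative role literals).** *If $\mathsf{upd}(S)\not\models\ell$, there is an explanation such that $L_n=\{\bar\ell\}$, the theory $\mathcal T\cup S\cup L_0$ is consistent, and every literal $\neg R(x,y)$ in the explanation has $y\in D$.*

*Proof.* Let $\mathcal U\cup L$ be consistent and entail a literal $k$. Let $L^+$ be $L$ without its negative role literals, and suppose that $\mathcal U\cup L^+\not\models k$.

Take a model of $\mathcal U\cup L^+\cup\{\bar k\}$. Keep only the role atoms that follow, by role inclusions, from those asserted in this theory. Deleting edges preserves membership in universal concepts, so we still have a model. It must violate a negative role literal $k'\in L$. Hence $\mathcal U\cup L^+\cup\{k'\}\models k$. Also, $\bar k$ is a role atom, since otherwise $\mathcal U\cup L$ would be inconsistent.

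So deriving a negative role literal needs at most one negative role literal, and deriving any other literal needs none. Start with an explanation from Lemma B.1(2) and prune $L_{n-1},\dots,L_0$ in this order. Each then contains at most one negative role literal.

Next apply a permutation $\rho$ of $\Delta$ that fixes $D_0$ and sends the other constants of the explanation to unnamed ones. Choose it so that the at most $n$ second arguments in question land in $D$. The result is an explanation. Let $f$ undo $\rho$ on the renamed constants and be the identity elsewhere. It fixes all named constants, so it pulls a model of $\mathcal T\cup S\cup L_0$ back to a model of $\mathcal T\cup S\cup\rho(L_0)$. ∎

### B.2 Finite Templates

Building a canonical structure from types is an idea used for query emptiness by Baader et al. (2016). Putting automaton states into value restrictions is due to Horrocks and Sattler (2004). Here each element carries one type for each point in time.

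Assume that the automata have disjoint state sets and no empty moves. Let $s_R$ be the initial state for $R$. The *labels* are:

- the concept names of $\Sigma$ and their negations, and all subconcepts of concepts in $\mathcal T$ and $\mathcal A$;
- $\neg\{d\}$ and $\forall R.\neg\{d\}$, for $d\in D$ and role names $R\in\Sigma$;
- $\forall s.C$, for each label $\forall R.C$ above and each state $s$ of the automaton for $R$.

An element satisfies $\neg\{d\}$ if it differs from $d$. It satisfies $\forall s.C$ if every path from it whose word is accepted from $s$ ends in $C$.

A *type* is a set $t$ of labels such that:

- $\bot\notin t$, and $t$ contains exactly one of $B$ and $\neg B$ for each concept name $B$;
- $t$ contains both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions;
- $\forall R.C\in t$ implies $\forall s_R.C\in t$, and $\forall s.C\in t$ with $s$ final implies $C\in t$;
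- $C\in t$ for each axiom $\top\sqsubseteq C$ of $\mathcal T$.

For a role $R$, write $t\to_Rt'$ if both of the following hold:

- for each transition $s\xrightarrow{R}s'$, $\forall s.C\in t$ implies $\forall s'.C\in t'$;
- for each transition $s\xrightarrow{R^-}s'$, $\forall s.C\in t'$ implies $\forall s'.C\in t$.

Thus $t\to_Rt'$ if and only if $t'\to_{R^-}t$. In a model of $\mathcal T$, the endpoints of a path with word in $\mathsf{Path}(R)$ are related by $R$. Hence the labels true at an element form a type. The types at the two ends of an $R$-edge are related by $\to_R$.

Let $V$ consist of $D$ and one new unnamed constant $v_{\mathbf t}$ for each tuple $\mathbf t=(t_0,\dots,t_n)$ of types. A *profile* $\tau$ assigns to each $d\in D$ and $0\le i\le n$ a type $\tau_i(d)$ that does not contain $\neg\{d\}$. Extend it to $V$ by $\tau_i(v_{\mathbf t})=t_i$.

The profile determines structures $F_0,\dots,F_n$ on $V$. In $F_i$, the atom $B(x)$ holds if $B\in\tau_i(x)$. The atom $R(x,y)$ holds if there are $x=x_0,\dots,x_k=y$ in $V$ with
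$$\tau_i(x_0)\to_{R_1}\tau_i(x_1)\to_{R_2}\cdots\to_{R_k}\tau_i(x_k),\qquad R_1\cdots R_k\in\mathsf{Path}(R).$$
Reversing such sequences shows that the same description is valid for inverse roles.

**Lemma B.3 (Truth in templates).** *Each $x\in V$ satisfies in $F_i$ every label in $\tau_i(x)$ that is not of the form $\forall s.C$. Moreover, $F_i\models\mathcal T$.*

*Proof.* Use induction on the label. The cases of literals, $\neg\{d\}$ and Boolean connectives follow from the definitions.

Let $\forall R.C\in\tau_i(x)$, and let $R(x,y)$ hold. Follow an accepting computation of the automaton along a sequence witnessing $R(x,y)$. This gives $\forall s.C\in\tau_i(y)$ for a final $s$. So $C\in\tau_i(y)$, and the induction hypothesis applies.

The concept axioms of $\mathcal T$ now hold by the definition of types. The role inclusions hold because witnessing sequences can be concatenated. ∎

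Define sets of literals over $V$ by
$$\Lambda_0=\mathsf{Lit}(F_0),\qquad\Lambda_i=\{k\mid\mathcal U_i\cup(\Lambda_{i-1}\cap\mathsf{Lit}(F_i))\models k\}.$$
Call $\tau$ *admissible* if $F_i\models\mathcal A_i$ for $1\le i\le n$. Let $\mathcal F_\ell$ be the set of structures $F_0$ of those admissible profiles for which $\bar\ell\in\Lambda_n$. This set is finite, and by (P2) it is computable.

Say that $S$ *maps into* $F$ if $g(S)\subseteq F$ for some map $g$ from the constants of $S$ to $V$ that fixes those in $D_0$.

**Proposition B.4 (Finitely many counterexamples).** *For every fact set $S$ over $\Sigma$, the following are equivalent:*

1. *$\mathsf{upd}(S)\not\models\ell$;*
2. *$S$ maps into some $F\in\mathcal F_\ell$;*
3. *$\mathcal T\cup S\cup\mathsf{Lit}(F)$ is consistent for some $F\in\mathcal F_\ell$.*

*Proof.* (1)⇒(2). Take an explanation as in Lemma B.2. Choose $K_0\models\mathcal T\cup S\cup L_0$, and $K_i\models\mathcal U_i\cup L_{i-1}$ for $i\ge1$. Let $\mathrm{tp}_i(x)$ be the set of labels true at $x$ in $K_i$. Define a profile by $\tau_i(d)=\mathrm{tp}_i(d)$, and a map $h:\Delta\to V$ by
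$$h(d)=d\quad(d\in D),\qquad h(x)=v_{(\mathrm{tp}_0(x),\dots,\mathrm{tp}_n(x))}\quad(x\notin D).$$

Then $\tau_i(h(x))=\mathrm{tp}_i(x)$ for all $x$ and $i$. So $h$ preserves concept literals and role atoms from $K_i$ to $F_i$. It also preserves $\neg R(x,d)$ for $d\in D$, because then $\forall R.\neg\{d\}\in\mathrm{tp}_i(x)$ and Lemma B.3 applies.

It follows that $h(S)\subseteq F_0$ and that $F_i$ satisfies the role assertions of $\mathcal A_i$. By Lemma B.3 it satisfies the concept assertions too, so $\tau$ is admissible.

We show $h(L_i)\subseteq\Lambda_i$ by induction. For $i=0$ this holds because $K_0\models L_0$. For $i\geq1$, the induction hypothesis and $K_i\models L_{i-1}$ give $h(L_{i-1})\subseteq\Lambda_{i-1}\cap\mathsf{Lit}(F_i)$. By (P1), $\mathcal U_i\cup h(L_{i-1})\models h(L_i)$, which completes the step. Hence $\bar\ell\in\Lambda_n$ and $F_0\in\mathcal F_\ell$.

(2)⇒(3). The only named constants in $V$ are those of $D_0$. So $g$ extends to a map $f:\Delta\to V$ that is the identity on $V$. Then $f^{-1}F\models\mathcal T\cup S\cup\mathsf{Lit}(F)$.

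(3)⇒(1). Take a profile witnessing $F\in\mathcal F_\ell$. Put $L_i=\Lambda_i\cap\mathsf{Lit}(F_{i+1})$ for $i<n$, and $L_n=\Lambda_n$. This is an explanation, since $F_i\models\mathcal U_i\cup L_{i-1}$ gives consistency. As $L_0\subseteq\mathsf{Lit}(F)$, Lemma B.1(1) provides a run from a model of $S$ to a model of $\bar\ell$. ∎

**Proof of Theorem 3.2.** The sequence of empty sets is an explanation. By Lemma B.1(1), every model of $\mathcal T$ therefore starts a run, which proves the claim about emptiness.

If $\ell$ is free, take $\psi_\ell=\ell$. By Lemma A.1, both sides of the equivalence say that $\ell\in S$ or that $\mathcal T\cup S$ is inconsistent. A finite subset of $S$ witnesses either case.

Otherwise the free atoms of $S$ affect neither side and can be dropped. Let $\delta_F(\mathbf x)$ be the conjunction of $\mathsf{Lit}(F)$, with distinct variables replacing the elements of $V\setminus D_0$. Put
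$$\psi_\ell=\bigwedge_{F\in\mathcal F_\ell}\forall\mathbf x\,\neg\delta_F(\mathbf x).$$

Condition (3) of Proposition B.4 implies $\mathcal T\cup S\not\models\psi_\ell$. Conversely, suppose that a model of $\mathcal T\cup S$ satisfies $\exists\mathbf x\,\delta_F$. Pull it back along the map that sends $V\setminus D_0$ to the witnesses and fixes everything else. This gives (3), and the equivalence follows.

Finally, if (3) fails for $S$, then by compactness and the finiteness of $\mathcal F_\ell$ it fails for a finite subset of $S$. ∎

## Appendix C Properties of the Hybrid Update Operator

**Proof of Theorem 3.4.** Write $\mathsf{hd}$ for $\mathsf{hd}_{\mathcal P}$, and put $S_\alpha=\mathsf{hd}(M_\alpha)$. These sets increase with $\alpha$, and $M_{\alpha+1}=\mathsf{upd}(S_\alpha)$.

(1) There are countably many heads, so $S_\alpha=S_{\alpha+1}$ for some countable $\alpha$. With $k$ rules, this happens for some $\alpha\le k$. Then $M_{\alpha+1}=M_{\alpha+2}$.

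(2) If some $\mathcal U_i$ is inconsistent, then $M_1=\emptyset$ and we are done. Otherwise let $S=\bigcup_{k<\omega}S_k$. By Theorem 3.2, each literal over named constants that holds in $\mathsf{upd}(S)$ holds in some $M_k$. Rule bodies are finite, so $\mathsf{hd}(\mathsf{upd}(S))\subseteq S$. Since $\mathsf{upd}(S)\subseteq M_\omega\subseteq M_k$ for all $k$,
$$S\subseteq\mathsf{hd}(M_\omega)\subseteq\mathsf{hd}(\mathsf{upd}(S))\subseteq S .$$
Hence $M_{\omega+1}=\mathsf{upd}(S)$, and this is a fixed point.

(3) Take the update $\{N(a_0)\}$ and
$$\mathcal T=\{N\sqsubseteq\forall R.N,\ \ N\sqcap\exists R.B\sqsubseteq B,\ \ B\sqcap Z\sqsubseteq\bot\}.$$
The program has the fact $Q(a_0)$ and, for all $j\ge0$, the rules $Q(a_{j+1})\leftarrow Q(a_j)$ and $Z(a_j)\leftarrow Q(a_j)$. The set $S$ of all heads is consistent with $\mathcal T$, and $Q$ is free. So $S_k=\{Q(a_j)\mid j\le k\}\cup\{Z(a_j)\mid j<k\}$. Put
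$$\begin{aligned}E&=\{R(a_j,a_{j+1}),\,Q(a_j)\mid j\ge0\},\\ I_k&=E\cup\{Z(a_j)\mid j<k\}\cup\{B(a_j)\mid j\ge k\},\\ J&=E\cup\{N(a_j),\,B(a_j)\mid j\ge0\}.\end{aligned}$$

Then $I_k\models\mathcal T\cup S_k$ and $J\models\mathcal U_1$. A model of $\mathcal U_1$ between $I_k$ and $J$ contains every $N(a_j)$, hence every $B(a_j)$, hence no $Z(a_j)$. It therefore equals $J$, so $J\in M_\omega$.

However, a model of $\mathcal T\cup S$ contains no $B(a_j)$. Deleting all $B$-atoms from $J$ gives a model of $\mathcal U_1$ between that model and $J$. So $J\notin\mathsf{upd}(S)=M_{\omega+1}$.

(4) Fix a countable ordinal $\alpha$. For $\beta\le\alpha$ and $j\ge0$, take distinct constants $a_{\beta,j}\ne b$. Write $e_{\beta,j}=R(a_{\beta,j},a_{\beta,j+1})$ and $q_\beta=B(a_{\beta,0})$. For $\beta>0$, let $j\mapsto\gamma(\beta,j)$ enumerate the ordinals below $\beta$, with repetitions allowed. The program consists of all facts $B(a_{\beta,j})$ and $e_{0,j}$, and the rules
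$$e_{\beta,j}\leftarrow q_{\gamma(\beta,j)}\qquad(\beta>0).$$
Let $H$ be the set of all heads. We make two observations about a set $S\subseteq H$.

*If $S$ contains $B(a_{\beta,j})$ and $e_{\beta,j}$ for all $j$, then $\mathsf{upd}(S)\models q_\beta$.* Given a run $I,J$ with $I\models S$, add these atoms to $J$. The result is a model of $\mathcal U_1$ between $I$ and $J$, so it equals $J$.

*If some $e_{\beta,j}\notin S$, then $\mathsf{upd}(S)\not\models q_\beta$.* Put
$$I=(H\setminus\{e_{\beta,j}\})\cup\{R(a_{\beta,j},b),\,R(b,b),\,B(b)\}.$$
This is a model of $\mathcal T\cup S$. Deleting $B(b),B(a_{\beta,j}),\dots,B(a_{\beta,0})$ gives a model of $\mathcal U_1$. With all other atoms fixed, these deletions are forced in the order listed, so that model is closest to $I$.

By the first observation and induction on $\beta$, the least fixed point satisfies every $q_\beta$.

Let $H_\gamma$ be $H$ without the heads of the rules whose body is $q_\delta$ with $\delta\ge\gamma$. These sets increase with $\gamma$. By the second observation, $\mathsf{upd}(H_\gamma)\not\models q_\beta$ for $\beta>\gamma$, and so $\mathsf{hd}(\mathsf{upd}(H_\gamma))\subseteq H_{\gamma+1}$. Transfinite induction now gives $M_\gamma\supseteq\mathsf{upd}(H_\gamma)$. Hence $M_\gamma\not\models q_\alpha$ for $\gamma<\alpha$, and the closure ordinal is at least $\alpha$. ∎

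**Proof of Theorem 4.1.** For an unprimed fact set $S$, put $m^*(S)=\mathsf{mod}(\mathcal O^*\cup S)$. Any model of $\mathcal T\cup S$ expands to a member of $m^*(S)$ by giving each $p'$ the truth value of $\psi_p$. With Theorem 3.2, this yields
$$m^*(S)=\emptyset\iff\mathsf{upd}(S)=\emptyset,\qquad m^*(S)\models p'\iff\mathsf{upd}(S)\models p .$$
So the same fact sets are stable for $(\mathsf{upd},\mathcal P)$ and for $(m^*,\mathcal P')$. By Lemma A.2, the former correspond to the dynamic stable models and the latter to the MKNF models. The composite bijection is $M\mapsto M^*$, and the second equivalence gives the claim about atoms. ∎

## Appendix D Complexity of Entailment

### D.1 Upper Bounds

By (P2), consistency of $\mathcal U_i$, and of $\mathcal T\cup S$ for finite $S$, is decidable in exponential time. If some $\mathcal U_i$ is inconsistent, there is no dynamic stable model and the answer is yes. We assume otherwise.

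**Lemma D.1 (Updating facts).** *For finite $S$, deciding $\mathsf{upd}(S)\models\ell$ is in NExpTime for universal $\mathcal T$ and $\mathcal A$. It is in ExpTime if they are also Horn.*

*Proof.* Free predicates are handled by Lemma A.1. There are polynomially many labels, so $|V|$ and the number of profiles are at most exponential. The structures $F_i$ are computed by reachability in the product of $V$ with the automata. There are at most exponentially many maps from the constants of $S$ to $V$.

We can therefore list in exponential time the admissible profiles for which $S$ maps into $F_0$. By Proposition B.4, it remains to verify $\bar\ell\notin\Lambda_n$ for each of them.

Put $\Theta_0=\mathsf{Lit}(F_0)$, and guess sets $\Theta_1,\dots,\Theta_n$ of literals over $V$ with $\bar\ell\notin\Theta_n$. For each $i\geq1$ and each literal $k\notin\Theta_i$ over $V$, guess and check a model on $V$ of
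$$\mathcal U_i\cup(\Theta_{i-1}\cap\mathsf{Lit}(F_i))\cup\{\bar k\}.$$
If the checks succeed, then $\Lambda_i\subseteq\Theta_i$ by induction, so $\bar\ell\notin\Lambda_n$. Conversely, if $\bar\ell\notin\Lambda_n$, the choice $\Theta_i=\Lambda_i$ succeeds. The total time is exponential.

In the Horn case, $\mathcal U_i$ converts into at most exponentially many Horn clauses, each with polynomially many variables. Their grounding over $V$ has exponential size, so the sets $\Lambda_i$ can be computed in deterministic exponential time. ∎

**Proof of the upper bounds in Theorem 4.2.** Let $\mathcal P$ be definite, and let $S$ be the least fixed point of $\mathsf{hd}_{\mathcal P}\circ\mathsf{upd}$. Then $\ell$ is entailed exactly when $\mathsf{upd}(S)\models\ell$, including when $\mathsf{upd}(S)$ is empty. Guess a list of distinct rules. Using Lemma D.1, certify each body from the earlier heads, and certify $\ell$ from all the listed heads. This proves case 2.

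In general, consider all questions "$\mathsf{upd}(S)\models k$?" where $S$ is a set of heads and $k$ is $\ell$ or an atom of $\mathcal P$. There are exponentially many. Given their answers, Lemma A.2 decides entailment in exponential time by inspecting every $S$. This proves case 3.

For case 1 we use the census technique (Hemachandra 1989). Whether at least $j$ of the questions have a positive answer, with $j$ in binary, is an NExpTime problem. Binary search finds the exact number with polynomially many oracle calls. A final NExpTime computation guesses that many positive questions with their certificates. It then knows all the answers and decides entailment. ∎

**Proof of Corollary 4.3.** For fixed $\mathcal T$ and $\mathcal A$ there are finitely many families $\mathcal F_\ell$, up to renaming the constants of $\ell$. Condition (3) of Proposition B.4 is then a bounded number of Horn satisfiability tests of polynomial size, and consistency of $\mathcal T\cup S$ is one more. So $\mathsf{upd}(S)\models\ell$ and $\mathsf{upd}(S)=\emptyset$ are decidable in polynomial time.

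For definite programs, iterate to the fixed point. For other programs, refute entailment by guessing a stable fact set $S$ with $\mathsf{upd}(S)\not\models\ell$. ∎

### D.2 Lower Bounds

We use the standard tiling reduction (Börger et al. 1997, Sect. 6.1). For every NExpTime language there are a finite set of tiles with horizontal and vertical matching relations $H_1,H_2$, a polynomial $r$, and a length-preserving polynomial-time map from inputs $x$ to tile words $w$, with the following property. The input $x$ is in the language exactly when the torus of side $2^{r(|x|)}$ has a tiling with tile $w_j$ at position $(j,0)$ for all $j<|w|$. We call such a word *tileable*.

Given the length of $w$, take roles $R_1,R_2$ and concept names $G,N,Z$. Add concept names $Y_t$ and $W_{j,t}$ for tiles $t$ and $j<|w|$, and concept names for the bits of two coordinates. The TBox has the following axioms, for $e=1,2$.

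- An $R_e$-edge increments coordinate $e$ modulo the side length and preserves the other coordinate. For each bit $X$ this is expressed by $C\sqsubseteq\forall R_e.X$ and $\neg C\sqsubseteq\forall R_e.\neg X$, where the Boolean concept $C$ gives the new value of the bit.
- $X\sqsubseteq\forall R_e.X$ and $\neg X\sqsubseteq\forall R_e.\neg X$, for $X$ among $G$, $N$ and the $W_{j,t}$.
- $Z\sqcap N\sqsubseteq\bot$, and $W_{j,t}\sqcap W_{j,t'}\sqsubseteq\bot$ for $t\ne t'$.
- $G\sqcap\neg N\sqsubseteq Y_t$ and $\neg G\sqcap N\sqsubseteq\neg Y_t$, for every $t$.
- $G\sqcap N\sqsubseteq\bigsqcup_tY_t$, and $G\sqcap N\sqcap Y_t\sqsubseteq\forall R_e.\neg Y_{t'}$ for $(t,t')\notin H_e$.
- $G\sqcap N\sqcap W_{j,t}\sqcap C_j\sqsubseteq Y_t$, where $C_j$ says that the coordinates are $(j,0)$.

This TBox is universal and has polynomial size. The update is $\{N(a)\}$, and
$$S_w=\{G(a),Z(a)\}\cup\{W_{j,w_j}(a)\mid j<|w|\}.$$
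The theory $\mathcal U_1$ has the model $\{N(a)\}$. The theory $\mathcal T\cup S_w$ has the model obtained by adding all $Y_t(a)$ to $S_w$.

**Lemma D.2 (Tiling).** *$\mathsf{upd}(S_w)\models G(a)$ if and only if $w$ is tileable.*

*Proof.* Suppose that $w$ is tileable, but some run $I,J$ has $I\models S_w$ and $J\not\models G(a)$. Let $\Omega$ be the connected component of $a$ in the undirected graph of the role atoms in $I\cap J$.

Throughout $\Omega$, the interpretation $I$ satisfies $G$, $\neg N$ and every $Y_t$. Among the $W_{j,t}$ it satisfies exactly the $W_{j,w_j}$. Throughout $\Omega$, the interpretation $J$ satisfies $\neg G$, $N$ and no $Y_t$.

Obtain $J'$ from $J$ as follows. Keep only the role atoms of $I\cap J$. On $\Omega$, make $G$ true, copy the $W_{j,t}$ from $I$, and give each element the tile that the tiling assigns to its coordinates in $J$.

Each atom has its value from $I$ or from $J$, so $J'$ lies between them. No edge of $J'$ joins $\Omega$ to its complement. The axioms hold outside $\Omega$ because they held in $J$, and inside $\Omega$ by construction. So $J'\models\mathcal U_1$ and $J'\ne J$, a contradiction.

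Now suppose that $w$ is not tileable. Let $I$ describe the torus, with $a$ at the origin and with $G$, $Z$, all $Y_t$ and all $W_{j,w_j}$ true throughout it. No atom holds elsewhere. Obtain $J$ by adding $N$ on the torus and removing $G$, $Z$ and all $Y_t$. Then $I\models\mathcal T\cup S_w$ and $J\models\mathcal U_1$.

A model of $\mathcal U_1$ between $I$ and $J$ has $N$ and $\neg Z$ throughout the torus, and $G$ is constant there. If $G$ were true, choosing $w_j$ at $(j,0)$ and any true tile elsewhere would give a tiling. So $G$ and all $Y_t$ are false, and the model equals $J$. Thus $J\in\mathsf{upd}(S_w)$ and $J\not\models G(a)$. ∎

**Proof of the lower bounds in Theorem 4.2.** *Case 2* is Lemma D.2, with $S_w$ as the program.

*Case 1.* A polynomial-time computation with an NExpTime oracle, on a given input, unfolds in polynomial time into a circuit of NOR gates and oracle gates. One uses an oracle gate for each step and each possible query length. A NOR gate without inputs supplies the constant true.

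We build the map $x\mapsto w$ into the circuit. Each oracle gate $g$ then has input gates $g(j,t)$, true exactly when $w_j=t$, and it reports whether $w$ is tileable.

Give each oracle gate its own copy of the tiling TBox, on a disjoint signature. Update by the ABox of all atoms $N^g(a)$. For every gate take a free atom $v_g$. A NOR gate with inputs $g_1,\dots,g_k$ contributes the rule
$$v_g\leftarrow\mathit{not}\,v_{g_1},\dots,\mathit{not}\,v_{g_k}.$$
An oracle gate contributes the facts $G^g(a)$ and $Z^g(a)$, and the rules
$$W^g_{j,t}(a)\leftarrow v_{g(j,t)},\qquad v_g\leftarrow G^g(a).$$

Let $S^\circ$ consist of $v_g$ for the true gates, together with each oracle gate's copy of $S_w$ for its actual input $w$. Then $\mathsf{upd}(S^\circ)\neq\emptyset$.

Any stable $S$ satisfies $S=\mathsf{hd}_{\mathcal P}(\mathsf{upd}(S))$. Induction along the circuit, using Lemmas A.1 and D.2, gives $S=S^\circ$. Conversely, these lemmas show that $S^\circ$ is a fixed point of the map associated with its own reduct, and the same induction shows that no proper subset is. So $S^\circ$ is the unique stable set. The atom of the output gate is therefore entailed exactly when the computation accepts.

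*Case 3.* Deciding whether a given list of deterministic top-down tree automata accept a common finite tree is ExpTime-complete (Seidl 1994). Such an automaton has at most one transition for each state and symbol. It accepts a tree if its computation finds a transition at every node.

Take the state sets to be disjoint and use the states as concept names. Add concept names $B,G,N,Z$, a concept name $X_f$ for each symbol $f$, and a role $R_j$ for each child position.

A transition from $Q$ on $f$ to $(Q_1,\dots,Q_k)$ gives the axioms $Q\sqcap X_f\sqsubseteq\forall R_j.Q_j$ for $1\le j\le k$. A missing transition gives $Q\sqcap X_f\sqsubseteq\bot$. For every $j$, and every symbol $f$ of rank $k\ge0$, add
$$\begin{gathered}N\sqsubseteq\forall R_j.N,\qquad Z\sqsubseteq\forall R_j.Z,\qquad B\sqcap Z\sqsubseteq\bot,\qquad B\sqcap G\sqsubseteq\bot,\\ N\sqcap X_f\sqcap\exists R_1.B\sqcap\dots\sqcap\exists R_k.B\sqsubseteq B .\end{gathered}$$
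This TBox is universal and Horn. Let $S$ assert $G$, $Z$ and all initial states at $a$, and update by $\{N(a)\}$. We show that $\mathsf{upd}(S)\not\models G(a)$ exactly when a common tree exists.

Given such a tree, let $I$ describe it with root $a$, together with the computations of the automata. Let $Z$ hold at all nodes and $G$ at the root. Obtain $J$ by adding $N$ and $B$ at all nodes and deleting $Z$ and $G$. In a model of $\mathcal U_1$ between $I$ and $J$, the concept $N$ is forced downwards, then $B$ is forced upwards, and then the deletions are forced. So $I,J$ is a run that loses $G(a)$.

Conversely, let $I,J$ be a run with $I\models S$ and $G(a)\notin J$. Then $B(a)\in J$, since otherwise $G(a)$ could be restored. The closure of $(I\cap J)\cup\{N(a)\}$ under the definite clauses of $\mathcal T$ is contained in $J$. It is therefore a model of $\mathcal U_1$ between $I$ and $J$, and so equals $J$.

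Consider a finite derivation of $B(a)$ in this closure. Its $X_f$-atoms and role atoms belong to $I$, since no clause derives them. Every element reachable from $a$ in $I$ satisfies $Z$ in $I$, and hence not $B$. So $B(a)$, and recursively each $B$-premise, is derived by the last axiom.

Unfolding these steps gives a finite tree that maps into $I$, with its root sent to $a$. Since $I\models\mathcal T\cup S$, no automaton meets a missing transition on this tree. All of them therefore accept it. As ExpTime is closed under complement, the lower bound follows. ∎
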